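# Learning Partially Observable Action Models: When Inference Is Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm, inference included, that learns an action model while tracking the world state. It applies to every deterministic domain whose effect conditions have bounded size, however its rules interact. The algorithm watches one execution from an unknown initial state. At each step, each of the $n$ fluents is hidden independently with probability $q$. If $q\le 1/\mathrm{polylog}\,n$, the expected number of errors over an infinite execution is polynomial, and memory does not grow with time. The state estimate is therefore eventually exact, although $n/\mathrm{polylog}\,n$ fluents may go unseen at every step. We also show, under a sparse noisy-parity assumption, that no constant $q>0$ suffices for all of these domains, even when the model is known. Our main tool is a worst-case compression theorem for the values of DNF formulas.

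## 1 Introduction

An agent that sees part of its world and does not know what its actions do faces two coupled problems. It needs the state to learn the effects, and it needs the effects to infer the state. Solving both is called Simultaneous Learning and Filtering (SLAF) (Amir 2005).

The closest work to ours is (Shahaf, Chang, & Amir 2006). Their algorithm, DAG-SLAF, handles all deterministic domains and takes polynomial time per step when effect conditions have bounded size. However, its output is a circuit that grows with the execution. Reading a state or a model from this circuit is a satisfiability problem, which they solve by exponential search. Their experiments reveal a random set of fluents at each step, and they report that the search tends to get faster as this set grows. This leaves open how much must be observed for the whole task to be tractable.

We prove that hiding a $1/\mathrm{polylog}\,n$ fraction of the fluents leaves the task tractable in every such domain (Section 3). The simple approaches need far more observation. Waiting for a fully observed state requires $q=O(\log n/n)$. Simulating forward from an estimate can turn one error into $n$ errors, so its worst-case guarantee requires $q<1/n$. We know of no earlier polynomial-time guarantee for these domains even at $q=n^{-0.01}$.

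The proof limits this growth of errors to a polylogarithmic factor. Suppose that an estimate is wrong on $h$ fluents, and that we see a random half of the true state. We show that the true values of any $n$ bounded-width DNF formulas can then be efficiently compressed to $h\cdot\mathrm{polylog}\,n$ bits (Section 4). Both the state and the formulas are arbitrary. Without the random sample, such compression would break every local pseudorandom generator of polynomial stretch, including those based on (Goldreich 2000).

We then show that the hidden fraction must tend to zero (Section 5). For every constant $q>0$, some domain with bounded conditions defeats all efficient trackers, assuming that sparse noisy parities are pseudorandom. For a sensor that shows each fluent with fixed probability, the two results compare as follows. Seeing a whole state takes $\Theta(\log n)$ independent readings. Efficient SLAF takes $O(\log\log n)$ readings per state, and no constant number serves all domains with bounded conditions.

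**Related Work** Amir and Chang (2008) keep belief formulas compact for restricted actions, such as STRIPS actions, and use satisfiability solvers for inference. Le, Juba, and Stern (2024) learn safe models with unconditional effects from partial observations. Mordoch *et al.* (2024) learn conditional effects from complete observations and leave partial ones open. The filter of Boyen and Koller (1998) relies on stochastic mixing, which deterministic domains need not have.

Ghoshal, Makarychev, and Makarychev (2024) and Cohen-Addad *et al.* (2024) approximate constraint problems given random bits of a solution. The former treat Max 3-Lin of high average degree by separating heavy pairs of variables from light ones. They also prove that Max 4-Lin stays hard, under complexity assumptions, even at high degree. We use a related separation. We can handle all widths and arbitrarily long disjunctions because we seek a short description rather than an assignment.

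We also use rule elimination (Valiant 1984), Occam's razor (Blumer *et al.* 1987), and multiplicative weights (Littlestone 1988; Luby & Nisan 1993). Replacing many terms by their common part comes from (Razborov 1985; Impagliazzo, Paturi, & Zane 2001). Our lower bound adapts the generator of Applebaum, Ishai, and Kushilevitz (2008) to be robust, in the spirit of (Ishai *et al.* 2013). Circuit compilers that tolerate random leakage (Ananth, Ishai, & Sahai 2018) consume fresh randomness, which our domains lack.

## 2 A Learning and Tracking Problem

We begin with an example and then define the problem.

EXAMPLE An agent operates a plant with thousands of valves, pumps and alarms. One master valve may condition the behavior of every pump. One alarm may be triggered by any of thousands of pairs of fluents. The agent has no manual, and at each step some sensors fail to report. A single wrong guess about the master valve can spoil most of its predictions for the next state.

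Let $P$ be a set of $n$ fluents and $A$ a set of $m$ actions. A *state* is a vector in $\{0,1\}^P$, and $d(\cdot,\cdot)$ is Hamming distance. Fix a constant $k\ge1$. A *term* is a $k$-tuple of literals, read as a conjunction, with repetitions allowed. A *formula* is a set of terms, read as a disjunction. Logarithms are to base 2.

**Definition 2.1** *An **action model of width $k$** is a set of rules $\langle a,f,T\rangle$, where $a\in A$, $f\in P$ and $T$ is a term. Executing $a$ in state $s$ flips $f$ exactly when some rule $\langle a,f,T\rangle$ has $T$ true in $s$.*

The rule "$a$ causes $F$ if $G$" of (Shahaf, Chang, & Amir 2006) becomes a rule that flips the fluent of $F$ when $G\wedge\neg F$ holds. Thus conditions of $k-1$ literals give width $k$. As in that paper, executed actions do not trigger contradictory effects. An action that silently does nothing when its precondition fails is also covered, if the precondition has bounded size: add it to each of the action's rules.

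An execution has states $s_0,s_1,\dots$, where action $a_t$ leads from $s_t$ to $s_{t+1}$.

**Definition 2.2** *Under **random observation** with known parameter $q$, each fluent of each $s_t$ is hidden independently with probability $q$. A **tracker** receives the actions and the remaining values. After observing $s_t$, it reports an estimate $z_t$ and a set of rules $\Gamma_t$.*

The action $a_t$ may depend on the true model and states, on observations before time $t$, and on reports up to time $t$. We require that it depend on the observation at time $t$ only through the report. This covers fixed sequences, random exploration, a teacher, and an agent that plans from the tracker's output.

Randomness of the hidden set is essential. Suppose an action swaps two fluents, and an adversary always hides the one holding an unknown initial bit. Then each fluent is seen at every second step, yet the state can never be determined.

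## 3 Update of the State Estimate and the Rules

The algorithm keeps one state estimate and the rules that have not been refuted. Initially the estimate is arbitrary and all $mn(2n)^k$ rules are present.

**Algorithm Overview (see Figure 1):** We split the observation at time $t$ into four independent random sets $O_t^1,\dots,O_t^4$, with inclusion probabilities $\frac12,\,1-8q,\,\frac12,\,\frac12$. To do so, for each observed fluent we draw four independent bits with these probabilities, conditioned on not all being zero. Hidden fluents get four zeros. This gives the stated distribution, since four zeros have probability $q$. The first two sets are used at once. The other two are saved until the next action has been chosen.

After that action, we know for about a quarter of the fluents whether they flipped. We compress these facts into a short string, and use the string to predict the other flips. The following theorem, proved in Section 4, supplies the string.

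**Theorem 3.1 (Compression)** *Fix $k$ and $p\in(0,1]$. There are a constant $b=O(k^4)$, a polynomial-time decoder that maps a state $z$ and a bit string to a set of terms, and a randomized polynomial-time procedure COMPRESS with the following property for all large $n$.*

*Let $s,z$ be states with $d(s,z)\le h$, where $h\ge1$. Let $\varphi_1,\dots,\varphi_N$ be formulas, $N\le n$. COMPRESS receives $z$, $h$, the formulas and their values in $s$. It also receives each bit of $s$ independently with probability $p$. With probability at least $1-n^{-2}$, it returns a string of length at most $h(\log n)^b$ whose decoded set intersects exactly those $\varphi_j$ that are true in $s$.*

We say that a string *predicts* 1 for a formula if its decoded set intersects that formula, and 0 otherwise.

> PROCEDURE TRACK-STEP($z,\Gamma,a$)
> input: the estimate, rules and action at time $t$
>
> 1. **for** $f\in P$ **do** $\varphi_f:=\{T\mid\langle a,f,T\rangle\in\Gamma\}$
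> 2. $F:=O_t^3\cap O_{t+1}^1$; **for** $f\in F$ **do** $y_f:=s_t(f)\oplus s_{t+1}(f)$
> 3. $\hat y:=(\varphi_f(z))_{f\in P}$
> 4. **if** $\hat y$ agrees with $y$ on $F$ **then** go to line 7
> 5. **for** $h=1,\dots,n$ **do** run COMPRESS on $z$, $h$, $(\varphi_f,y_f)_{f\in F}$ and the bits in $O_t^4$
> 6. **if** some returned string predicts $y$ on $F$ **then** let $\hat y$ be the predictions of a shortest such string for all the $\varphi_f$
> 7. $z:=z\oplus\hat y$; overwrite $z$ with the values seen in $O_{t+1}^2$
> 8. delete $\langle a,f,T\rangle$ from $\Gamma$ whenever $f\in F$, $y_f=0$, and $O_t^3$ shows every literal of $T$ to be true

Figure 1: One step of learning and tracking.

**Correctness of the Algorithm:**

**Theorem 3.2 (Main Theorem)** *For every $k$ there is $c=O(k^4)$ such that the following hold for all large $n$, all $q\le(\log n)^{-c}$, every action model of width $k$, and every initial state.*

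1. *Each step takes time and space $m\,n^{O(k)}$, independently of $t$.*
2. *$\Gamma_t$ always contains the true rules. The expected number of times $t$ at which $\Gamma_t$ mispredicts the result of $a_t$ in $s_t$ is at most $2^{k+2}mn(2n)^k$.*
3. *$\mathbb E\sum_{t=0}^{\infty}d(z_t,s_t)=O(mn^{k+2})$.*
4. *If $\Gamma_0$ is instead set to the true model, then $\Pr[z_t\ne s_t]\le n2^{-t}$.*

In particular, with probability 1 there is a time after which every estimate is exact and the rules predict every executed transition.

INTUITION: A string that is short and fits a random quarter of the flips is wrong about few of the others. So $h$ errors become at most $h\cdot\mathrm{polylog}\,n$ errors. Line 7 then removes all but an $8q$ fraction of them.

PROOF: Line 8 deletes only rules that the transition contradicts, so the true rules remain. Call step $t$ *faulty* if some $\langle a_t,f,T\rangle\in\Gamma_t$ has $T$ true in $s_t$ although $f$ does not flip. This is the only way in which $\Gamma_t$ can mispredict.

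Condition on the history through the choice of $a_t$, leaving out $O_t^3$ and $O_t^4$. This fixes $s_t,s_{t+1},z_t$ and $\Gamma_t$. By our requirement on actions, the sets $O_t^3,O_t^4,O_{t+1}^1,O_{t+1}^2$ are still independent, with their original distributions.

At a faulty step, fix one offending rule. It is deleted if $f$ and the fluents of $T$ lie in $O_t^3$ and $f\in O_{t+1}^1$. This has probability at least $2^{-k-2}$. At most $mn(2n)^k$ rules are ever deleted, which proves part 2.

Let $h_t=d(z_t,s_t)$. We claim that at a step that is not faulty,
$$\mathbb E[h_{t+1}\mid\text{history}]\le h_t/2.\tag{1}$$
At such a step, $\varphi_f(s_t)$ is the true flip of $f$ for every $f$. If $h_t=0$, line 3 is exact and $h_{t+1}=0$.

Otherwise put $\ell=h_t(\log n)^b$. Consider the vector of line 3 and the prediction vectors of all strings of length at most $\ell$. There are at most $2^{\ell+1}$ of them, and the history fixes them all. Each fluent lies in $F$ independently with probability $1/4$. A vector with at least $u=3(\ell+1+2\log n)$ errors therefore agrees with $y$ on $F$ with probability at most
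$$(3/4)^u\le2^{-\ell-1}n^{-2}.$$
By Theorem 3.1 with $p=1/2$, the call with $h=h_t$ returns an agreeing string of length at most $\ell$, except with probability $n^{-2}$. So $\hat y$ has fewer than $u$ errors, except with probability $2n^{-2}$.

The vector $z_t\oplus\hat y$ thus has at most $h_t+u+2/n$ errors in expectation. It is independent of $O_{t+1}^2$, so the conditional expectation of $h_{t+1}$ is at most $8q(h_t+u+2/n)$. Taking $c=b+1$ gives (1) for large $n$.

At a faulty step we use $h_{t+1}\le n$. Hence
$$\mathbb Eh_{t+1}\le\tfrac12\mathbb Eh_t+n\Pr[\text{step }t\text{ is faulty}].$$
Summing over any finite horizon bounds the expected total error by $2n(1+2^{k+2}mn(2n)^k)$. This proves part 3. With the true model no step is faulty, and part 4 follows. ■

COMPLEXITY Only $z$, $\Gamma$ and two partial observations are kept between steps. A step makes at most $n$ calls to COMPRESS, each taking time $n^{O(k)}$. This proves part 1.

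## 4 Compressing the Values of DNF Formulas

This section proves Theorem 3.1. Let $X$ and $Z$ be the sets of literals true in $s$ and in $z$. The word "true" refers to $s$. Both $X\setminus Z$ and $Z\setminus X$ have at most $h$ members.

The set of terms $X^k$ intersects exactly the true formulas, but we do not know it. We replace its unknown factors, a few coordinates at a time, by known sets with short descriptions. A replacement must keep terms of many true formulas. It may also admit terms of false formulas, and we exclude those by a short list of exceptions.

### 4.1 Samples and Frames

Set
$$L=\lceil(2k+3)\log(2n+1)\rceil,\qquad \gamma=(2^{k+2}L)^{-k},\qquad \Lambda=k(k+L)L/\gamma,$$
$$\delta=p/\Lambda,\qquad \rho=32k^2L/(\gamma\delta^k).$$
A *sample* is a set containing each literal of $X$ independently with probability $\delta$. Since $1-(1-\delta)^\Lambda\le p$, we can thin the given bits and split them, as in Section 3, into $\Lambda$ independent samples.

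The analysis excludes certain *bad events*. Each has probability at most $e^{-L}$ given the earlier random choices, and there are at most $(2n+1)^{2k}\,\mathrm{polylog}\,n$ of them. Their total probability is below $n^{-2}$ for large $n$.

A *partial tuple* assigns literals to some of the coordinates $1,\dots,k$. There are $(2n+1)^k$ partial tuples. We write $T_I$ for the restriction of $T$ to the coordinates in $I$.

**Lemma 4.1** *Fix $M$ partial tuples of true literals, not necessarily distinct. Suppose that no literal occurs at the same coordinate in more than $B$ of them, and that $M\ge\gamma\rho B/2$. Then, except with probability $e^{-L}$, a fresh sample contains all the literals of at least $\delta^kM/2$ of them.*

PROOF: If $B<1$, all the tuples are empty and the claim is immediate. Otherwise let $Y$ count the tuples contained in the sample, and let $\mu=\mathbb EY\ge\delta^kM$. Janson's inequality (Janson 1990) states that
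$$\Pr[Y\le\mu/2]\le\exp(-\mu^2/(8\bar\Delta)).$$
Here $\bar\Delta$ sums the probability that tuples $i$ and $j$ are both contained, over ordered pairs for which $i=j$ or the tuples share a literal. Each tuple shares a literal with at most $k^2B$ tuples, so $\bar\Delta\le2k^2B\mu$. The exponent is therefore at least $\delta^kM/(16k^2B)\ge L$. ■

**Definition 4.2** *A **frame** consists of disjoint nonempty sets of coordinates, called **blocks**; a set $W_I$ of tuples on $I$, called **items**, for each block $I$; and a set $E$ of **exceptions**. Coordinates in no block are **open**.*

- *A **pattern** is a partial tuple made of items on some blocks and literals at some open coordinates. Every exception is a pattern.*
- *A pattern is **live** if its literals at open coordinates are true. The **cost** of the frame is its number of live exceptions.*
- *A term is **allowed** if it is a pattern and extends no exception.*
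- *The frame is **sound** if no false formula contains an allowed term. It **serves** a formula that contains a live allowed term.*

The algorithm knows its frames, but it generally does not know which patterns are live. Items may contain false literals and may contradict one another.

EXAMPLE Take the equations $x_i\oplus x_j\oplus x_l\oplus v=0$, written in DNF, for $h$ triples $(i,j,l)$ and $h$ variables $v$. Use the blocks $\{1,2,3\}$ and $\{4\}$. For each triple, list any one tuple of literals with the correct parity. For each $v$, list its true literal. These $2h$ items describe the values of all $h^2$ equations, without providing a consistent assignment to the $x_i$.

### 4.2 Excluding False Formulas

Fix a frame and a nonempty set $I$ of open coordinates. For a tuple $C$ on $I$, define its *link* $E_C$ as follows. Take the exceptions that mention some coordinate of $I$ and agree with $C$ wherever both are defined. Then delete their coordinates in $I$. Let $\lambda(C)$ be the number of live patterns in $E_C$.

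Adopting $C$ as an item could add $\lambda(C)$ to the cost, and we cannot compute this number. The procedure PLUCK (Figure 2) forces a bound on it. It leaves the live patterns alone if they were already few. A *kernel* is a partial tuple on the open coordinates outside $I$, and its *size* is the number of coordinates it mentions. Let $r\le k-1$ be the number of those open coordinates.

> PROCEDURE PLUCK($E_C,\tau$)
>
> 1. $E':=E_C$
> 2. **for** $i=r,r-1,\dots,0$ **do** lines 3–5
> 3. take a fresh sample $R$
> 4. call a kernel $K$ of size $i$ *crowded* if more than $\tau$ patterns of $E'$ extend $K$ and have their literals at all other open coordinates in $R$
> 5. remove from $E'$ all patterns that extend a crowded kernel, and add the crowded kernels
> 6. **return** $E_{C,\tau}:=E'$

Figure 2: Shortening a list of exceptions.

**Lemma 4.3** *For every $C$ and $\tau\ge0$:*

1. *Each pattern of $E_C$ extends a pattern of $E_{C,\tau}$.*
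2. *If $\lambda(C)\le\tau$, then $E_C$ and $E_{C,\tau}$ have the same live patterns.*
3. *Barring bad events, $E_{C,\tau}$ has at most $\rho^k\max(\tau,1)$ live patterns.*

PROOF: A pattern is removed only when a restriction of it is added. This gives part 1.

For part 2, note that every pattern counted for a live kernel in line 4 is live. While $E'$ has at most $\tau$ live patterns, no live kernel is crowded. Line 5 then neither adds nor removes a live pattern.

For part 3, put $B_i=\rho^{r-i}\max(\tau,1)$. We show that after iteration $i$, each live kernel $K$ of size $i$ is extended by at most $B_i$ live patterns. If $K$ is crowded, only $K$ itself extends it afterwards. If it is not crowded, no pattern extending it is added. So it suffices to show that $K$ is crowded whenever $M>B_i$ live patterns extend it before the iteration.

For $i=r$ there are no other open coordinates, and this is immediate. For $i<r$, restrict the $M$ patterns to their open coordinates outside $K$. By induction, any literal occurs at a given coordinate in at most $B_{i+1}$ of them. Since $M>\rho B_{i+1}$, Lemma 4.1 applies. Barring a bad event, line 4 counts at least $\delta^kM/2>\tau$ patterns.

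The case $i=0$, in which $K$ is empty, is part 3. ■

To *close* $I$ with a set $W$ of tuples and threshold $\tau$, make $I$ a block with $W_I=W$. The new exceptions are the old ones that avoid $I$, together with all $C\cup\pi$ for $C\in W$ and $\pi\in E_{C,\tau}$. By Lemma 4.3(1), every term allowed afterwards was allowed before. Thus closing preserves soundness.

Say that a term $T$ *survives* $(I,\tau)$ if it is a pattern of the old frame, extends no old exception that avoids $I$, and extends no pattern of $E_{T_I,\tau}$. A surviving term with $T_I\in W$ is allowed in the new frame. A live term extends only live patterns, so Lemma 4.3(2) gives:
$$\text{a live allowed term }T\text{ with }\lambda(T_I)\le\tau\text{ survives }(I,\tau).\tag{2}$$

### 4.3 Keeping True Formulas

We next choose the items. Fix $I$ and $\tau$. Let $S_j$ be the set of restrictions $T_I$ of surviving terms $T\in\varphi_j$ whose literals at the open coordinates outside $I$ are true. If $W$ meets $S_j$, then closing $I$ with $W$ gives a frame that serves $\varphi_j$.

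For a sample $R$, define $S_j(R)$ in the same way with "in $R$" in place of "true". This is a subset of $S_j$ that we can compute. The procedure SELECT (Figure 3) uses these subsets to meet many of the unknown sets $S_j$. We write $w(S)=\sum_{C\in S}w(C)$.

> PROCEDURE SELECT($J,I,\tau,\theta$)
>
> 1. **for** every tuple $C$ on $I$ **do** $w(C):=2^{-L}$
> 2. **repeat** lines 3–4 $L$ times
> 3. take a fresh sample $R$; $U:=\{j\in J\mid w(S_j(R))<1\}$
> 4. double $w(C)$ for every $C$ that lies in $S_j(R)$ for at least $\theta$ indices $j\in U$
> 5. **return** a set $W$ containing each $C$ independently with probability $\min(1,Lw(C))$

Figure 3: Choosing the items of a new block.

**Lemma 4.4** *Let $J$ index a nonempty set of true formulas, and let $H\ge h$. Suppose that a sound frame with an open coordinate has cost at most $H$ and serves at least $\alpha|J|$ of these formulas. Put*
$$\alpha'=\alpha/(2^{k+2}L),\qquad H'=\rho^{2k+2}H,$$
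*and assume $\alpha'\ge\gamma$. Using $k+L$ fresh samples, we can compute at most $k+2^kL$ sound frames, each with one more block. Barring bad events, one of them has cost at most $H'$, serves at least $\alpha'|J|$ of the formulas, and has a new item set that is either $Z$ or of size at most $H'$.*

PROOF: Put $Q=4k\rho^kH$. We compute frames of two kinds.

- For each open coordinate $i$, close $\{i\}$ with $W=Z$ and $\tau=0$.
- For each nonempty set $I$ of open coordinates and each $\tau\in\{1,2,4,\dots,2^{L-1}\}$, close $I$ with threshold $\tau$ and the set returned by SELECT, using
$$\theta=\delta^k\alpha'|J|\tau/(4Q).$$

All calls to PLUCK share $k$ samples. All calls to SELECT share $L$ further samples.

For the analysis, fix a live allowed *witness* $T^j\in\varphi_j$ for each served $j\in J$. For an open coordinate $i$, let $\deg(i,u)$ count the live exceptions with literal $u$ at $i$. Then $\sum_{i,u}\deg(i,u)\le kH$. If $C$ consists of true literals, each live pattern of $E_C$ comes from a live exception. Hence
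$$\lambda(C)\le\sum_{i\in I}\deg(i,C_i).\tag{3}$$

Call $u$ *plain at $i$* if $u\in X\cap Z$ and $\deg(i,u)=0$. At most $h+H\le2H$ literals of $X$ are not plain at $i$. The same bound holds for $Z$.

*Case 1: at least half of the witnesses have a plain literal at an open coordinate.* Some coordinate $i$ then accounts for at least $\alpha|J|/(2k)\ge\alpha'|J|$ of them. Consider the frame of the first kind for $i$. By (2) and (3), these witnesses remain live and allowed. By Lemma 4.3, a plain literal contributes no live exception, and each other literal of $Z$ contributes at most $\rho^k$. The cost is at most $H+2H\rho^k\le H'$.

*Case 2: otherwise.* Let $J_1$ index the witnesses with no plain literal at an open coordinate, so that $|J_1|\ge\alpha|J|/2$. We find a suitable frame of the second kind in three steps.

*Choosing the block.* For a partial tuple $C$, let $\mathrm{load}(C)$ count the $j\in J_1$ for which $T^j$ extends $C$. For each $j\in J_1$, choose a nonempty set $I_j$ of open coordinates that maximizes
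$$\rho^{|I_j|}\,\mathrm{load}(T^j_{I_j}).$$
Let $\tau_j$ be the least power of two that is at least $\max(1,\lambda(T^j_{I_j}))$. Since $\lambda\le(2n+1)^k$, we have $\tau_j\le2^{L-1}$. Some pair $(I,\tau)$ is therefore chosen by a set $J_2\subseteq J_1$ with
$$|J_2|\ge|J_1|/(2^kL)\ge2\alpha'|J|.$$
Let $\mathcal C=\{T^j_I\mid j\in J_2\}$. For $j\in J_2$, maximality gives
$$\mathrm{load}(T^j_{I\cup\{i\}})\le\mathrm{load}(T^j_I)/\rho\quad\text{for open }i\notin I,\tag{4}$$
$$\mathrm{load}(T^j_I)\ge\mathrm{load}(T^j_{\{i\}})/\rho^k\quad\text{for }i\in I.\tag{5}$$

Distinct tuples on $I$ are extended by disjoint sets of witnesses. So by (5), at most $\rho^k$ members of $\mathcal C$ have a given literal at a given coordinate. Their literals are true and not plain, which gives $|\mathcal C|\le2H\rho^k$. With (3), we also get $\sum_{C\in\mathcal C}\lambda(C)\le kH\rho^k$. Every $C\in\mathcal C$ satisfies $\tau\le1+2\lambda(C)$, and therefore
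$$\tau|\mathcal C|\le Q.\tag{6}$$
By (2), $T^j_I\in S_j$ for all $j\in J_2$.

*Many formulas are served.* Consider the call of SELECT for this $(I,\tau)$. Call $j$ *saturated* when $w(S_j)\ge1$. Weights only increase, so a saturated index stays saturated.

Fix $C\in\mathcal C$. Suppose that at the start of a round, the number $M$ of unsaturated $j\in J_2$ with $T^j_I=C$ satisfies
$$M\ge\max\{\alpha'\,\mathrm{load}(C)/2,\ 2\theta/\delta^k\}.\tag{7}$$
Restrict their witnesses to the open coordinates outside $I$. By (4), Lemma 4.1 applies with $B=\mathrm{load}(C)/\rho$. Barring a bad event, at least $\theta$ of these indices have $C\in S_j(R)$. They lie in $U$, because $w(S_j(R))\le w(S_j)<1$. Hence $w(C)$ doubles.

If (7) held at the end, it would have held in all $L$ rounds. Then $w(C)$ would be 1 and all these indices would be saturated, a contradiction. Summing over $C$ and using (6), the number of indices of $J_2$ left unsaturated is at most
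$$\frac{\alpha'|J|}{2}+\frac Q\tau\cdot\frac{2\theta}{\delta^k}=\alpha'|J|.$$
So at least $\alpha'|J|$ indices are saturated. For each of them, $W$ misses $S_j$ with probability at most $e^{-L}$. Barring these bad events, all of them are served.

*The cost is small.* The initial total weight is at most 1. In one round it grows by at most
$$\frac1\theta\sum_{j\in U}w(S_j(R))\le\frac{|J|}{\theta}.$$
Since $\tau\le Q$ by (6), the final total is at most
$$1+\frac{4LQ}{\delta^k\alpha'\tau}\le\frac{\rho Q}{\tau}.$$
By the Chernoff bound, $|W|\le3L\rho Q/\tau\le H'$ except with probability $e^{-L}$. By Lemma 4.3(3), the new cost is at most
$$H+|W|\rho^k\tau\le H+12kL\rho^{2k+1}H\le H'.\qquad■$$

### 4.4 The Procedure COMPRESS

PROOF OF THEOREM 3.1: Initially let $J$ index all the true formulas. We make passes until $J$ is empty, up to a limit of $L/\gamma$ passes.

A pass starts from the frame with no blocks whose exceptions are all the terms of the false formulas. This frame is sound, has cost 0, and serves every true formula. Apply the construction of Lemma 4.4 recursively to every frame that has an open coordinate. At depth $i$, use
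$$\alpha=(2^{k+2}L)^{-i},\qquad H=H_i:=\rho^{(2k+2)i}h.$$
Frames at the same depth share their samples. The construction takes polynomial time and preserves soundness even when the lemma's bounds on cost and service fail.

The resulting tree has depth at most $k$ and at most $(k+2^kL)^k$ leaves. At a leaf every pattern is live, so we can compute its cost and the formulas it serves. Barring bad events, Lemma 4.4 gives a leaf such that:

- it has at most $H_k$ exceptions;
- each of its item sets is $Z$ or has at most $H_k$ members;
- it serves at least $\gamma|J|$ formulas indexed by $J$.

Record such a leaf, and remove the served indices from $J$. If there is no such leaf, stop and return an arbitrary string.

Since $n(1-\gamma)^{L/\gamma}\le ne^{-L}<1$, the set $J$ becomes empty within the limit. At most $\Lambda$ samples are used. The output lists the recorded frames, with a flag in place of each item set equal to $Z$. The decoder returns all terms allowed by any listed frame. This set meets every true formula, and by soundness it meets no false one.

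Each partial tuple takes $O(\log n)$ bits, so the output has $O((L/\gamma)H_k\log n)$ bits. As $\rho=O(L^{k^2+3k+1})$, this is at most $h(\log n)^b$ for some $b=O(k^4)$ and all large $n$. All item sets and exception sets have at most $(2n+1)^k$ members, so the running time is $n^{O(k)}$. ■

## 5 Constant Observation Rates

With unlimited time, any constant $q<1$ is manageable. Predict each state by majority vote over the consistent pairs of initial state and model. A wrong prediction is noticed with probability at least $1-q$, and it then removes at least half of the pairs. We now show that efficient trackers cannot match this.

We use the following form of the sparse noisy-parity conjecture (Alekhnovich 2003; Applebaum, Ishai, & Kushilevitz 2008; Applebaum *et al.* 2017). *Indistinguishable* means that polynomial-size circuits have negligible advantage.

**Assumption 5.1** *Fix constants $d$, $\beta>0$ and $\mu\in(0,\frac12)$. Let $M$ be a binary matrix with $N$ rows and at most $d$ ones per row, in which every set of at most $\beta N$ rows is linearly independent over $\mathbb F_2$. Let $x$ be uniform, and let $\eta$ have independent Bernoulli$(\mu)$ entries. Then $Mx\oplus\eta$ is indistinguishable from uniform as $N\to\infty$.*

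**Theorem 5.2** *Under Assumption 5.1, for every constant $q\in(0,1)$ there are a constant $k$ and, for infinitely many $n$, a one-action model of width $k$ with the following property. Let $s_0$ be uniform. For every polynomial-time tracker, even one given the model, every constant $C$, and all large such $n$,*
$$\mathbb E\,d(z_t,s_t)\ge qn/5\qquad\text{for all }t\le n^C.$$

INTUITION: The state stores a seed, with each bit split into shares. The action expands this seed into the shares of the next one. Observation exposes a few seed bits at each step, so we need a generator that shrinks the exposed set.

Say that a distribution has *defect* $\ell$ if it fixes $\ell$ coordinates and is uniform on the rest.

**Lemma 5.3** *Under Assumption 5.1, there are constants $r$ and $\varepsilon\in(0,1)$ such that the following holds for large $N$ divisible by 4. There is a map $G$ from $\nu=(r+\frac12)N$ bits to $(r+1)N$ bits in which each output depends on $O(1)$ inputs. For every input distribution of defect $\ell\le\varepsilon\nu$, its output is indistinguishable from a mixture of distributions of defect at most $\ell/2$.*

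PROOF: Take an $N\times N/4$ matrix $M$ and an $rN\times N/4$ matrix $M'$, each with at most 100 ones per row. We require that in each matrix, any $i\le\Delta:=\kappa N/r$ rows together meet at least $90i$ columns. Here $\kappa>0$ is an absolute constant.

To see that these exist, choose 100 columns independently for each row. The probability that some $i$ rows violate the requirement is at most
$$\binom{rN}{i}2^{100i}(400i/N)^{10i}.$$
This is at most $4^{-i}$ for all $i\le\Delta$ when $\kappa$ is small.

Let $u$ consist of $N$ segments of $r$ bits, and let $\eta_i(u)$ be the AND of segment $i$. Following the scheme of Applebaum, Ishai, and Kushilevitz (2008), put
$$G(x,v,u)=(Mx\oplus\eta(u),\ M'v\oplus u).$$
We take $r$ large, and then $\varepsilon$ so small that $\ell\le\Delta/(300r)$.

*Closure.* In either matrix, start with $j\le\Delta$ *fixed* columns. While an unmarked row has at least 50 ones in fixed columns, mark it and fix all its columns. After $i\le\Delta$ markings we have $90i\le j+50i$. So the process marks at most $j/40$ rows.

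Any $1\le i\le\Delta$ unmarked rows have at least $80i$ columns that are met exactly once. Fewer than $50i$ of these are fixed. Hence every set of at most $\Delta$ unmarked rows is linearly independent on the free columns.

Apply closure to the fixed bits of $x$ and $v$, and condition on the newly fixed bits. Let $B$ be the set of outputs of marked rows, so $|B|\le\ell/40$. Let $D$ be the set of segments that contain a fixed bit or feed an output in $B$, so $|D|\le2\ell$. Condition on these segments too. The outputs in $B$ are now constant. We show that the others are jointly indistinguishable from uniform.

*The second part of the output.* Condition on $\eta(u)$. Except with probability $2^{-\Omega(N)}$, at most $2^{1-r}N$ segments outside $D$ have $\eta_i=1$. For large $r$, at most $\Delta/(10r)$ segments are then determined. The others are independent and uniform on $2^r-1$ strings. A nonempty parity of one of them has bias $1/(2^r-1)$.

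Consider a nonempty parity of outputs of $M'v\oplus u$ outside $B$. It is unbiased unless its rows sum to zero on the free columns. In that case it touches $i>\Delta/r$ segments and has bias at most $(2^r-1)^{-0.9i}$. At most $\binom Ni(2^r-1)^i$ parities touch exactly $i$ segments. For large $r$, the squared biases thus sum to at most
$$\sum_{i>\Delta/r}\left(\frac{3r^2}{\kappa}(2^r-1)^{-0.8}\right)^i=2^{-\Omega(N)}.$$
By Parseval's identity, these outputs are exponentially close to uniform, even given $x$ and $\eta(u)$.

*The first part of the output.* Now undo the conditioning on $\eta(u)$ outside $D$. Apply closure to $M$ again, starting from its fixed columns and the columns of the rows indexed by $D$. These number at most $203\ell\le\Delta$. Let $B'$ be the resulting marked rows. They include the rows indexed by $D$, and $|B'|\le\Delta$.

Given the bits fixed by this closure and the noise on $B'$, the outputs outside $B'$ are indistinguishable from uniform. This is Assumption 5.1 with $\mu=2^{-r}$, applied to the unmarked rows and free columns. The rows of $B'\setminus B$ are linearly independent on the columns left free by the first closure, so their outputs are exactly uniform. Together with the previous step, this proves the lemma. ■

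PROOF OF THEOREM 5.2: Choose an integer $g$ with $(1-q)^g\le\varepsilon/4$. Compose a constant number of maps from Lemma 5.3 and truncate the result. For $\nu$ a multiple of a suitable constant, this gives a map $G^*$ from $\nu$ bits to $n=g\nu$ bits. It has constant locality and the same guarantee on defects.

Divide the $n$ fluents into $\nu$ groups of size $g$. The action replaces the state by $G^*$ of the group parities. Whether a fluent flips depends on constantly many fluents, so the model has constant width.

We compare the execution with an ideal one, which keeps the following invariant. Given the earlier observations and mixture choices, the current state has defect at most $\varepsilon\nu/2$. This holds at time 0. Except with probability $2^{-\Omega(\nu)}$, the next observation shows at most $\varepsilon\nu/2$ groups in full. Groups that contain a free hidden fluent have independent uniform parities. So the vector of parities has defect at most $\varepsilon\nu$. The ideal execution draws the next state from the mixture that the guarantee for $G^*$ provides. This restores the invariant.

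Replace the real transitions by ideal ones, one at a time, starting with the first. Each replacement is indistinguishable, since we may fix the past and simulate the remaining transitions and the tracker in polynomial time. There are only polynomially many replacements.

In the ideal execution, at least $qn/2$ fluents are free and hidden at time $t$, in expectation. The tracker gets each one wrong with probability $1/2$. Its expected error in the real execution is therefore at least $qn/4-o(1)$. ■

## 6 Conclusion

Learning and filtering are tractable, inference included, in every deterministic domain of bounded width when a random $1/\mathrm{polylog}\,n$ fraction of the fluents is hidden. The algorithm does not represent the exact belief state. It keeps one estimate and one set of rules, and their errors die out. Under a sparse noisy-parity assumption, no constant hidden fraction allows this for all widths.

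The guarantee is asymptotic, and we have not implemented the algorithm. Its exponent $O(k^4)$ would have to fall considerably for practical use. The width in our lower bound also grows as $q$ shrinks. It remains open whether each fixed width $k$ admits efficient tracking at some constant $q_k>0$.
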